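# Spatial Ensemble Logic over a Single Point: Doubly Exponential Morphology in Dimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial Ensemble Logic describes annotated images, presented by finitely many geometric elements such as balls. Its formulas without variables are expressions of mathematical morphology. We show that these are already intractable over the simplest nonempty image in space. Start from one point of $\mathbb R^3$ and allow Boolean operations, unit translations along the axes and dilation by the open unit ball, with no sharing of subformulas. Formulas of size polynomial in $n$ then define sets with at least $2^{2^n}$ connected components. Deciding whether such a formula holds at the origin is hard for alternating exponential time with polynomially many alternations, and in particular for NEXPTIME. The lower bound previously stated for the logic was PSPACE, and its proof used quantifiers. Three is the least dimension in which this growth occurs over balls: in the plane, a variable-free formula of size $n$ over $N$ balls defines a set with at most $(CN)^{2n}$ components, for an absolute constant $C$.

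## 1. Introduction

A query about a segmented image is often a sequence of simple geometric steps. A region is shifted, enlarged by a margin, intersected with another region and shrunk again. Each step is easy to understand. We ask how much complexity a short sequence of such steps can create.

Zhang's *Spatial Ensemble Logic* $\mathsf{EL}(\mathbb R^k)$ [16] gives the question a precise form. A record assigns finitely many geometric elements, principally closed balls, to each atomic proposition. The modal operators translate, dilate and erode, and their parameters may contain quantified variables. Zhang decides model checking through the theory of real closed fields. He shows that the combined complexity is PSPACE-hard and, for rational input with unary exponents, in EXPSPACE. He asks where it lies in this range, how it depends on $k$, and how far evaluation can be carried out on the elements themselves [16, Section 9.4].

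The natural place to seek an improvement is the fragment of *constant* formulas, which have no variables. Here a formula sees a single point of evaluation, which it moves by fixed vectors or within balls of fixed radius. It has no equations, cannot name an earlier point, and cannot reuse a subformula without writing it again. The PSPACE lower bound of [16] does not apply to this fragment.

We prove a much stronger lower bound for it in $\mathbb R^3$, over a record consisting of one point. The construction uses two circles in perpendicular planes, each passing through the centre of the other. Between the centres, the tori about the first circle form a stack of saddles. A unit step between neighbouring saddles nearly preserves two coordinates. A step to the first circle forgets one coordinate, and a step to the second forgets the other. The point of evaluation thus behaves like a pair of registers. A slightly displaced copy of the first circle couples the registers, which allows us to concatenate sets of words encoded as real numbers.

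### 1.1. Contributions

A *unit formula* uses only Boolean connectives, displacement by $\pm e_i$, and bounded existence with radius $1$.

1. *Precision from a single point* (Section 3). Unit formulas of polynomial size define, up to a fixed scaling, points with coordinates such as $2^{-2^n}$ exactly (Proposition 3.3).

2. *Simulation of word circuits* (Sections 4 and 5). A circuit that builds a set of equally long words by union and concatenation is simulated by a formula of polynomial size, although formulas have no sharing (Theorem 5.4).

3. *Lower bounds in space* (Section 6). Over one point of $\mathbb R^3$, unit formulas of size polynomial in $n$ have supports with at least $2^{2^n}$ components (Theorem 6.1). Model checking of unit formulas is hard for $\mathrm{AEXP}(\mathrm{poly})$, alternating exponential time with polynomially many alternations (Theorem 6.3).

4. *Optimality of the dimension* (Section 7). Over balls in the plane, the number of components is at most singly exponential in the size of a constant formula (Theorem 7.2). This bounds the geometry of planar supports; we do not determine the complexity of planar model checking.

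### 1.2. Related work

*Ensemble Logic.* Our starting point is [16]. For the discrete logic over $\mathbb N$, Droste and Zhang [6] prove that model checking over finite domains is PSPACE-complete. We know of no earlier lower bound for constant formulas in Euclidean space.

*Real arithmetic.* Fischer and Rabin [7] proved an exponential lower bound for real addition, and Berman [1] located that theory in alternating exponential time. Davenport and Heintz [5] and Brown and Davenport [3] gave short formulas with doubly exponentially many isolated solutions. These constructions use a universal quantifier and equations to make one subformula do the work of two. We borrow that principle, but must realize it with neither variables nor equations. Our encoding of computations follows Meyer and Stockmeyer's treatment of regular expressions with squaring [12].

*Unions and offsets.* Expressions combining Boolean operations and offsets were studied in solid modelling by Rossignac and Requicha [13]. A union of $N$ discs has linear complexity [10], whereas a union of $N$ unit balls in space can have quadratic complexity. The example of Brönnimann and Devillers [2], in which two families of nearly coincident balls cross, is the closest geometric predecessor of our work. We show that a squaring of this kind can be iterated at an additive cost in formula size. Our planar bound adapts the planarity argument behind the linear size of Voronoi diagrams of circular arcs [15].

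*Geometric arithmetic.* Addition by rhombi comes from the theory of linkages [9, 11]. Repeated squaring as a source of doubly exponential precision is familiar from the realization of order types [8].

### 1.3. Organization

Section 2 fixes the conventions. Sections 3–5 build the simulation, and Section 6 derives the lower bounds. Section 7 is independent of the construction. Section 8 discusses consequences and open problems.

## 2. Constant Formulas over a Single Point

We recall the part of [16] that we need. The metric is the standard Euclidean one, $e_1,\dots,e_k$ are the unit vectors, and $B(c,r)$ is an open ball.

**Definition 2.1** (Constant and unit formulas). A *ball-GEL* assigns to each of finitely many atomic propositions a finite list of closed balls, of radii $\ge0$. The union of the list is the *support* of the proposition. *Constant formulas* are given by
$$\varphi,\psi::=p\mid\neg\varphi\mid\varphi\wedge\psi\mid\varphi\vee\psi\mid\varphi_c\mid\Diamond_r\varphi\mid\Box_r\varphi ,$$
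where $c$ is a point and $r>0$. On supports, the connectives act as complement, intersection and union, and the modal operators act as
$$S_c=S-c,\qquad \Diamond_rS=\{a\mid \operatorname{dist}(a,S)<r\},\qquad \Box_rS=\{a\mid B(a,r)\subseteq S\}.$$
The *size* of a formula is the number of nodes in its syntax tree. The *one-point record* $\varepsilon_0$ has a single proposition, with support $\{0\}$. A *unit formula* is built from this proposition by the connectives, $\Diamond_1$, and displacements by $\pm e_i$.

**Lemma 2.2** (Unit parameters). *For every finite set $\mathcal K$ of rational points and lengths there is an integer $q\geq1$ with the following property. A formula with parameters in $\mathcal K$ and support $S$ over $\varepsilon_0$ can be converted in linear time into a unit formula with support $qS$.*

*Proof.* Multiply all parameters by a common denominator $q$. This scales every support by $q$. Replace $\Box_r$ by $\neg\Diamond_r\neg$. Then expand the finitely many integer parameters into unit steps, using $\Diamond_{r+s}=\Diamond_r\Diamond_s$. ∎

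Until the end of Section 6 we work in $\mathbb R^3$ over $\varepsilon_0$, unless stated otherwise. All parameters come from one finite set $\mathcal K$ that is independent of the input. We write formulas as the sets they define. A formula is *short* if it is computable in polynomial time from the data on which it depends.

A *context* $K(X)$ is a formula with an additional atom $X$ that occurs **exactly once**. Sizes add when contexts are composed.

**Lemma 2.3** (Spheres, circles, tori and closures).

1. *The sphere of radius $r$ about $p$ is $\mathbb S(p,r)=\Box_1\Diamond_{r+1}\{p\}\setminus\Diamond_r\{p\}$.*
2. *The circle of radius $r$ about $p$ in the plane orthogonal to $e_i$ is*
$$C_i(p,r)=\mathbb S(p+\tfrac34re_i,\tfrac54r)\cap\mathbb S(p-\tfrac34re_i,\tfrac54r).$$
3. *If $O$ is a circle of radius $4$ and $j\in\{1,2,3\}$, the torus of points at distance $j$ from $O$ is $\Box_1\Diamond_{j+1}O\setminus\Diamond_jO$.*
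4. *The closure of a subset $X$ of a circle $C$ is $C\cap\Box_1\Diamond_1X$.*

*Proof.* The first two statements are immediate.

For (3), a point at distance at most $j$ from $O$ lies in $\Box_1\Diamond_{j+1}O$ by the triangle inequality. From any other point, a movement of length less than $1$ directly away from a nearest point of $O$ reaches distance at least $j+1$, because $j+1\le4$.

For (4), a point $a$ of the closure satisfies $B(a,1)\subseteq\Diamond_1X$. If $a\in C$ has positive distance from $X$, move it perpendicularly to the plane of $C$ by slightly less than $1$. The resulting point lies outside $\Diamond_1X$. ∎

## 3. Points of Doubly Exponential Precision

The construction takes place at a scale that no short numeral describes. We first define the points from which it is built.

### 3.1. Arithmetic with fixed radii

A continuous map from tuples of points to points is *constructible near* a given tuple if one fixed formula turns the singletons of the arguments into the singleton of the value, for all arguments in its domain sufficiently near that tuple. Arguments may occur several times, so an application multiplies size by a constant.

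Constructible maps compose, and they include rational translations. Suppose that two coplanar circles, or a circle and a sphere, are given by Lemma 2.3(1)–(2) with constructed centres and meet transversally in two points. Then each of the two points is constructible, since a fixed rational ball separates it from the other.

**Lemma 3.1** (Local arithmetic). *The following maps are constructible:*

1. *$(p,p',q)\mapsto p+p'-q$, for points near $0$ in a common plane orthogonal to a given $e_i$;*
2. *the maps from $re_1,se_1,te_1$ to $(s\pm t)e_1$, to $ste_1$ and to $(r,s,t)$, for $r,s,t$ near $0$;*
3. *$de_1\mapsto(4/d)e_1$, for $d$ near $4$.*

*Proof.* We use the *rhombus rule*. Let $a,b$ be nonparallel vectors orthogonal to $e_i$, of the same fixed rational length $\rho$. Then $q+a+b$ is the point other than $q$ in $C_i(q+a,\rho)\cap C_i(q+b,\rho)$.

(1) Fix pairwise nonparallel rational unit vectors $a_1,\dots,a_4$ orthogonal to $e_i$. The unit circles about $q$ and $p+a_1+a_2$ meet in points $q+b_1$ and $q+b_2$, where $b_l$ is near $a_l$ and $b_1+b_2=p-q+a_1+a_2$. Obtain $b_3,b_4$ in the same way from $p'+a_3+a_4$. The rhombus rule yields $q+\sum_{l\in I}b_l$ for all $I\subseteq\{1,2,3,4\}$, by induction on $|I|$. The full sum is $p+p'-q+\sum_l a_l$.

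(2) By (1) and rational translations, we can add and subtract numbers on an axis near any fixed rational values. For $s$ near $0$ or near $1$, the circle $C_3(0,1)$ meets $\mathbb S(2e_1+se_3,2)$ transversally in two points with first coordinate $(1+s^2)/4$. By the rhombus rule we obtain their sum $\frac12(1+s^2)e_1$. Thus $se_3\mapsto\frac12s^2e_1$ is constructible, and likewise for any two distinct axes. The identities
$$s=\tfrac12(1+s)^2-\tfrac12s^2-\tfrac12,\qquad st=\tfrac12(s+t)^2-\tfrac12s^2-\tfrac12t^2$$
transfer a number between axes and give multiplication. Finally, (1) gives $(r,0,t)$, $(0,s,t)$ and $(r,0,t)+(0,s,t)-(0,0,t)$.

(3) The circles $C_3(0,\frac{17}4)$ and $C_3(de_1,\frac{15}4)$ meet transversally in two points whose sum is $(d+4/d)e_1$. Apply the rhombus rule and subtract $d$. ∎

Fix $\tau=2^{-h_0}\le\frac14$, with $h_0$ an integer, so small that these constructions apply whenever the arguments are within $4\tau$ of the stated positions.

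### 3.2. Squaring with one occurrence

Lemma 3.1 can be nested only to logarithmic depth. Repeated squaring requires a context, which we obtain by operating on arcs.

**Lemma 3.2** (Repeated squaring). *The singleton $\{\tau^{2^j}e_1\}$ has a formula of size $O(j+1)$, computable in time polynomial in $j$.*

*Proof.* For $i\in\{2,3\}$ put
$$c_i(t):=\frac{1-t^2}{1+t^2}\,e_1+\frac{2t}{1+t^2}\,e_i .$$
If $\{i,i'\}=\{2,3\}$, expansion gives
$$|c_i(t)+e_{i'}-c_{i'}(t')|^2-1=\frac{4(1-t')(t^2-t')}{(1+t^2)(1+t'^2)}.$$
The map $c_{i'}$ parametrizes $C_i(0,1)$ except for the point $-e_1$, whose distance from $c_i(t)+e_{i'}$ exceeds $1$. Hence, for $0<a<1$, the context
$$X\mapsto C_i(0,1)\cap\Diamond_1(X+e_{i'})$$
maps both the point $c_i(a)$ and the open arc $c_i((a,1))$ to the open arc $c_{i'}((a^2,1))$.

Start from the rational point $c_i(\tau)$, with $i$ chosen by the parity of $j\ge1$. After $j$ steps we have $c_2((t,1))$ for $t=\tau^{2^j}$. Remove this arc from its closure and intersect with $B(e_1,1)$. This leaves $c_2(t)$. Reflecting all displacements of the formula in the plane orthogonal to $e_2$ gives $c_2(-t)$. Now
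$$c_2(t)+c_2(-t)+2e_1=\frac4{1+t^2}\,e_1 .$$
Lemma 3.1 yields $(1+t^2)e_1$, and hence $\tau^{2^{j+1}}e_1$. The remaining values $\tau$ and $\tau^2$ are constants. ∎

A *sparse number* is a sum of terms $\pm2^{-h}$ with $h\in\mathbb N$, given as a list with the exponents **in binary**. We only use values in $[-100,100]$ as coordinates. A *sparse point* has sparse coordinates.

By merging terms we can make the exponents distinct in polynomial time, allowing small negative exponents. The largest term then determines the sign.

**Proposition 3.3** (Sparse points). *The singleton of a sparse point has a short formula.*

*Proof.* Make the exponents in each coordinate distinct. The terms with $h\le h_0$ add up to a bounded multiple of $\tau$. They are supplied at the end by one of finitely many displacements. Every partial sum of the other terms lies in $(-\tau,\tau)$.

Each of those terms has the form $\pm2^{-h'}\tau^m$ with $h_0\le h'<2h_0$, and $\tau^m$ is the product of the numbers $\tau^{2^j}$ indicated by the binary digits of $m$. Evaluate the products and sums along balanced binary trees, using Lemmas 3.1 and 3.2, and assemble the three coordinates. The depth is logarithmic, so the size is polynomial. ∎

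## 4. A Stack of Saddles

Let $\delta=2^{-h}$, where $h$ is given in binary and exceeds a sufficiently large absolute constant. Put
$$\kappa:=\delta^{12},\qquad\lambda:=\kappa^2,\qquad \langle x,y,w\rangle_j:=(\lambda x,\ \lambda y,\ j+\tfrac12\lambda^2w).$$
We call $j\in\{0,\dots,4\}$ the *level*. All constants implied by $O(\cdot)$ are absolute. For bounded coordinates,
$$|\langle x,y,w\rangle_j-\langle x',y',w'\rangle_{j+1}|^2=1+\lambda^2\bigl((x-x')^2+(y-y')^2+w'-w+O(\lambda^2)\bigr).\tag{4.1}$$

### 4.1. Prisms and sheets

A *polygon* is the convex hull of a finite list of sparse points in the plane. It may be a segment or a point.

**Lemma 4.1** (Prisms). *For a polygon $P$ and a level $j$ there is a short formula whose support, the prism over $P$, has the following properties.*

1. *It contains $\langle x,y,w\rangle_j$ whenever $(x,y)\in P$ and $|w|\le1000$.*
2. *Each of its points $\langle x,y,w\rangle_j$ has $(x,y)$ within $O(\kappa)$ of $P$ and lies within $O(\kappa)$ of $je_3$.*

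*Proof.* Compute the edges of $P':=P+[-\kappa,\kappa]^2$. Let $pq$ be an edge with outer unit normal $\nu$. The horizontal unit circles about $\langle p,0\rangle_j$ and $\langle q,0\rangle_j$ meet in two points $je_3\pm(\nu,0)+O(\lambda)$. One of the four balls $B(je_3\pm e_i,1)$, $i=1,2$, selects the point $c$ with the minus sign. For bounded $z\in\mathbb R^2$ and $w$,
$$|\langle z,w\rangle_j-c|^2-1=2\lambda\bigl((z-p)\cdot\nu+O(\lambda)\bigr).$$
The prism is the intersection of the balls $B(c,1)$ over all edges. Statement (1) holds because $(z-p)\cdot\nu\le-\kappa$ on $P$.

All centres have height $j$, so the horizontal projection of the prism equals its section at that height. In the coordinates $z$, this section is convex and contains $P$. Its points in a fixed large box satisfy the edge inequalities of $P'$ up to $O(\lambda)$. Consecutive normals of $P'$ differ by at most a right angle, so those points are within $O(\lambda)$ of $P'$. By convexity there are no others.

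Finally, a point of the prism has horizontal distance at least $1-O(\lambda)$ from $c$. Its height therefore differs from $j$ by $O(\lambda^{1/2})$. ∎

Let $O:=C_2(4e_3,4)$ and $O':=C_1(0,4)$. Assign $O$ to level $0$, the torus at distance $j$ from $O$ to level $j=1,2,3$, and $O'$ to level $4$. Near $je_3$ the torus is the graph
$$a_3=4-\sqrt{\Bigl(4-\sqrt{j^2-a_2^2}\Bigr)^2-a_1^2}=j+\frac{a_1^2}{2(4-j)}-\frac{a_2^2}{2j}+O(a_1^4+a_2^4).$$
The circles have the corresponding expansions $a_3=a_1^2/8+O(a_1^4)$ and $a_3=4-a_2^2/8+O(a_2^4)$.

Put $Q:=[-12,12]^2$. The *sheet* $\Sigma_j$ is obtained by raising the set of level $j$ by $\frac12(2-j)\lambda^3$ and intersecting it with the prism over $\{((4-j)u,jv)\mid(u,v)\in Q\}$. Its points are
$$\bigl\langle(4-j)u,\ jv,\ (4-j)u^2-jv^2+(2-j)\lambda+O(\lambda^2)\bigr\rangle_j .\tag{4.2}$$
For $j=1,2,3$ we identify a point with its coordinates $(u,v)$. These range over a set that contains $Q$ and lies within $O(\kappa)$ of it. A point of $\Sigma_0$ has only the coordinate $u$, and a point of $\Sigma_4$ only the coordinate $v$. We also use the *side sheet* $\Sigma_0':=\Sigma_0+6\lambda e_2$, of level $0$.

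The small shifts are made by moving the sparse centres and polygons in these definitions; they are not displacement parameters. All six sheets therefore have short formulas.

Two points are *adjacent* if their distance is less than $1$. Points of sheets whose levels differ by at least $2$ are never adjacent.

**Lemma 4.2** (Adjacency). *For points of $\Sigma_j$ and $\Sigma_{j+1}$ with coordinates $(u,v)$ and $(u',v')$, put*
$$\Delta:=(4-j)(3-j)(u-u')^2+j(j+1)(v-v')^2 ,$$
*where a missing coordinate has coefficient zero. For a point $u$ of $\Sigma_0'$ and a point $(u',v')$ of $\Sigma_1$, put*
$$\Delta:=12\bigl((u-u')^2-(v'-3)\bigr).$$
*In both cases, the points are adjacent if $\Delta\le0$, and adjacent points satisfy $\Delta\le2\lambda$.*

*Proof.* Substitute (4.2) into (4.1). With $m=4-j$ we have
$$(mu-(m-1)u')^2+(m-1)u'^2-mu^2=m(m-1)(u-u')^2,$$
$$(jv-(j+1)v')^2-(j+1)v'^2+jv^2=j(j+1)(v-v')^2 .$$
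For the side sheet the second expression becomes $(6-v')^2-v'^2=-12(v'-3)$. In each case the squared distance is $1+\lambda^2(\Delta-\lambda+O(\lambda^2))$. ∎

### 4.2. Moves

A *shape* is a finite union of polygons in $Q$, possibly together with the parabolic arc
$$\Pi:=\{(4+s,3+s^2)\mid0\le s\le1\}.$$

**Lemma 4.3** (Shapes). *For a shape $F$ and $j\in\{1,2,3\}$ there is a short formula for a set $F^{(j)}\subseteq\Sigma_j$ that, in the coordinates $(u,v)$, contains $F$ and lies within $O(\kappa)$ of $F$.*

*Proof.* Let $j=2$. For a polygon $P$, intersect $\Sigma_2$ with the prism over $2P$. For $\Pi$, put $c_\pm:=\langle16,2,54\pm\kappa\rangle_0$. The squared distance from $c_\pm$ to the point $(u,v)$ of $\Sigma_2$ is
$$4+\lambda^2\bigl(8((u-4)^2+3-v)\mp2\kappa+O(\lambda^2)\bigr).$$
It therefore suffices to intersect $B(c_+,2)\setminus B(c_-,2)$ with $([4,5]\times[3,4])^{(2)}$. Take the union over the pieces of $F$.

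For $j=1,3$ put $F^{(j)}:=\Sigma_j\cap\Diamond_1F^{(2)}$ and apply Lemma 4.2. ∎

Define three relations between points $(u,v)$ and $(u',v')$:
$$\mathsf V:\ u=u',\qquad \mathsf H:\ v=v',\qquad \mathsf W:\ (u-u')^2\le v-3 .$$
A *move* consists of one of these relations, $\mathsf R$, and three shapes: a source $F$, a target $F'$ and a resting set $F_0$. For $\mathsf R=\mathsf W$ we require $F'$ to lie on the line $v=3$.

**Lemma 4.4** (Moves). *For every move there are a short context $K$ and a relation $\to$ on $\Sigma_2$ such that*
$$K(X)=\{p\in\Sigma_2\mid p\to q\text{ for some }q\in X\}\qquad\text{for all }X\subseteq\Sigma_2,$$
*and the following hold.*

1. *If $p\in F_0$, then $p\to p$. If $p\in F$, $q\in F'$ and $p\,\mathsf R\,q$, then $p\to q$.*
2. *Every step $p\to q$ is a rest or a jump. In a rest, $p$ and $q$ are within $O(\kappa)$ of one point of $F_0$. In a jump, they are within $O(\kappa)$ of $F$ and $F'$ respectively, and the condition defining $\mathsf R$ holds up to $O(\delta^6)$.*

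*Proof.* Let $(\Omega,i)$ be $(\Sigma_0,1)$ for $\mathsf V$, $(\Sigma_4,3)$ for $\mathsf H$, and $(\Sigma_0',1)$ for $\mathsf W$. Put
$$Y_1:=F^{(i)}\cup\Sigma_{4-i},\qquad Y_2:=\Omega\cup F_0^{(2)},\qquad Y_3:=F'^{(i)}\cup\Sigma_{4-i},$$
$$K(X):=\Sigma_2\cap\Diamond_1\bigl(Y_1\cap\Diamond_1(Y_2\cap\Diamond_1(Y_3\cap\Diamond_1X))\bigr).$$
Thus $p\to q$ means that there is a path $p,y_1,y_2,y_3,q$ of successively adjacent points with $y_l\in Y_l$.

(1) To rest, keep the coordinates fixed along the levels $2,4-i,2,4-i,2$. To jump, give $y_1$ and $y_3$ the coordinates of $p$ and $q$ on level $i$. Give $y_2\in\Omega$ the relevant coordinate of $q$. Each step has $\Delta\le0$.

(2) A step between levels $2$ and $1$, or $2$ and $3$, changes $(u,v)$ by $O(\lambda^{1/2})=O(\kappa)$. So $y_2\in F_0^{(2)}$ gives a rest.

If $y_2\in\Omega$, then $y_1$ and $y_3$ have level $i$ and lie in $F^{(i)}$ and $F'^{(i)}$. For $\mathsf V$ and $\mathsf H$, the relevant coordinate changes by $O(\kappa)$ at each step. For $\mathsf W$, write $p=(u,v)$, $q=(u',v')$, and let $t$ be the coordinate of $y_2$. Since $y_3$ has second coordinate $3+O(\kappa)$, Lemma 4.2 gives $|t-u'|=O(\kappa^{1/2})=O(\delta^6)$. It also gives $(t-u)^2\le v-3+O(\kappa)$. ∎

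The expression $\Sigma_2\setminus K(\Sigma_2\setminus X)$ is again a context, and it says that every step leads into $X$. We read a composition of these contexts as a game. The *verifier* chooses the existential steps and the *refuter* the universal ones. A player who has no step loses, and a completed play is won by the verifier exactly if it ends in $X$.

## 5. Concatenation on a Tape

The *tape* is $T:=\Sigma_2\cap C_2(4e_3,2)$. It consists of the points of $\Sigma_2$ with $v=0$, which we identify with their coordinates $u$. Thus $T\supseteq[-12,12]$, and the number $0$ is the point $2e_3$.

For $X\subseteq\mathbb R$ write $X^\gamma:=X+[-\gamma,\gamma]$. A context $K$ *realizes* a monotone operation $\Phi$ on sets of reals if, for all $X\subseteq T$, we have $K(X)\subseteq T$ and
$$\Phi(X)\subseteq K(X)\subseteq\Phi(X^\delta)^\delta .$$

### 5.1. Two operations

**Lemma 5.1** (Transfer). *For a finite union $P$ of polygons in $Q$, a short context realizes*
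$$\Phi_P(X):=\{u\mid(u,u')\in P\text{ for some }u'\in X\}.$$
*The upper inclusion even holds with $O(\delta^6)$ in place of $\delta$.*

*Proof.* Put $J:=[-12,12]\times\{0\}$. The verifier makes three moves, with source $Q$ and empty resting set: along $\mathsf V$ to $P$, along $\mathsf H$ to the diagonal $u=v$ of $Q$, and along $\mathsf V$ to $J$. Intersect the result with $T$. By Lemma 4.4, every path
$$(u,0),\ (u,u'),\ (u',u'),\ (u',0)\qquad\text{with }(u,u')\in P$$
is a play, and every completed play from $T$ is within $O(\delta^6)$ of such a path. ∎

The next operation mentions its argument four times. The point of the lemma is that one occurrence suffices.

**Lemma 5.2** (The interval test). *Let $\sigma$ be a power of two with $\delta\le\sigma\le\frac12$. Let $\Gamma_\sigma(X)$ consist of $X\cap[-6,-5]$ and of all $u\in[0,1]$ for which some $s\in[\sigma,\frac12]$ satisfies*
$$4+s\in X,\qquad [u-s,u+s]\cap X\ne\emptyset,\qquad 8+[u-s,u+s]\subseteq X.\tag{5.1}$$
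*A short context realizes $\Gamma_\sigma$.*

*Proof.* Put
$$Z:=[-6,-5]\times\{0\},\qquad M:=[0,1]\times[3+\sigma^2,\tfrac{13}4],\qquad L:=[-1,2]\times\{3\},$$
$$D:=\{(t,t)\mid-1\le t\le2\},\qquad D':=D+(8,0),\qquad E:=[4,10]\times[-1,4].$$
Then $\Pi\cup D'\subseteq E$. The sets $Z,M,L,D,E$ are at pairwise distance at least $\sigma^2$ in the maximum norm. Write $F^*:=F+[-\sigma^2/4,\sigma^2/4]^2$.

In this proof, *near* means within $O(\delta^3)$. Since $\sigma^2\ge\delta^2$, a point near one of the five sets lies in its starred version and is not near any other starred version. Consider the following game.

| Move | Player | Relation | Source | Target | Resting set |
|---|---|---|---|---|---|
| 1 | verifier | $\mathsf V$ | $J$ | $M$ | $Z$ |
| 2 | refuter | $\mathsf W$ | $M^*$ | $L$ | $M^*\cup Z^*$ |
| 3 | refuter | $\mathsf V$ | $L^*$ | $D$ | $M^*\cup Z^*$ |
| 4 | refuter | $\mathsf H$ | $M^*\cup D^*$ | $\Pi\cup D'$ | $M^*\cup Z^*$ |
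| 5 | verifier | $\mathsf W$ | $M^*$ | $L$ | $E^*\cup Z^*$ |
| 6 | verifier | $\mathsf V$ | $Q$ | $J$ | $\emptyset$ |

For $Y\subseteq T$, let $K'(Y)$ be the set of tape points from which the verifier wins with goal $Y$. This is a short context.

*Lower inclusion.* Suppose that $Y\supseteq X^{\delta^2}\cap[-11,11]$. We show that $\Gamma_\sigma(X)\subseteq K'(Y)$.

From $u\in X\cap[-6,-5]$ the verifier rests in moves 1 and 5. The refuter can only rest. Move 6 returns the verifier to $J$ near $u$, hence to $Y$.

Now let $u,s$ satisfy (5.1). The verifier jumps to $(u,3+s^2)$. By Lemma 4.4(2), a refuter who completes moves 2–4 has three possibilities.

- He jumps in move 2, arriving near $(t,3)$ for some $t\in[u-s,u+s]$. He cannot rest afterwards. Moves 3 and 4 lead near $(t,t)$ and then near $(8+t,t)$; the arc $\Pi$ is out of reach because $t\le\frac32$.
- He rests twice and jumps in move 4, arriving near $(4+s,3+s^2)$.
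- He rests three times, arriving at $(\tilde u,3+\tilde s^2)$ with $\tilde u,\tilde s$ near $u,s$.

Here errors $O(\delta^6)$ in squares become errors $O(\delta^3)$ in $t$ and $s$.

In the first two cases the verifier rests in move 5. In the third she chooses $t\in X\cap[u-s,u+s]$ and jumps to $(\tilde t,3)$, where $\tilde t$ is the point of $[\tilde u-\tilde s,\tilde u+\tilde s]$ closest to $t$. In move 6 she jumps vertically to $J$. In every case she ends near a point of $X\cap[-1,10]$, hence in $Y$.

*Upper inclusion.* We show that $K'(Y)\subseteq\Gamma_\sigma(Y^\eta)^\eta$ for some $\eta=O(\delta^3)$. Let the verifier have a winning strategy from $u$.

If her first step is a rest, let the refuter rest three times. She cannot jump in move 5, so the play ends near $u$. Thus $u$ is near $[-6,-5]$ and near $Y$, as required.

Otherwise she jumps to a point $(\tilde u,3+\tilde s^2)$ within $O(\kappa)$ of $M$, with $\tilde s>0$ and $\tilde u$ near $u$. By Lemma 4.4(1), the following plays are open to the refuter.

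- For any $t\in[\tilde u-\tilde s,\tilde u+\tilde s]$, he can pass through $(t,3)$ and $(t,t)$ to $(8+t,t)$. She must then rest, so $8+t$ is near $Y$.
- He can rest twice and jump to $(4+\tilde s,3+\tilde s^2)$. She must then rest, so $4+\tilde s$ is near $Y$.
- He can rest three times. She must then jump, so some point of $[\tilde u-\tilde s,\tilde u+\tilde s]$ is near $Y$.

Let $(u_0,3+s_0^2)$, with $s_0>0$, be the point of $M$ closest to her first position. Then $u_0$ is near $u$, and $u_0,s_0$ satisfy (5.1) for $Y^\eta$.

Finally, apply Lemma 5.1 to $P=\{(u,u')\in Q\mid|u-u'|\le\delta^2\}$. It gives a context $Y(X)$ with
$$X^{\delta^2}\cap[-11,11]\subseteq Y(X)\subseteq X^{2\delta^2}.$$
By the two inclusions, $K'(Y(X))$ realizes $\Gamma_\sigma$. ∎

The interval test adds a coarse set and a fine set. Its second and third conditions together fix the left endpoint $u-s$.

**Lemma 5.3** (Separated sums). *Let $0<\theta\le1$, and let $A\subseteq\theta\mathbb Z\cap[0,\frac14]$, $A'\subseteq[\sigma,\theta/4]$ and $S\subseteq[-6,-5]$ be finite. Put*
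$$X:=S\cup A\cup(4+A')\cup(8+A+[0,\theta/2]).$$
*For $0\le\gamma<\theta/4$,*
$$S\cup(A+A')\subseteq\Gamma_\sigma(X)\qquad\text{and}\qquad\Gamma_\sigma(X^\gamma)\subseteq\bigl(S\cup(A+A')\bigr)^{2\gamma}.$$

*Proof.* The claims about $S$ are immediate. If $u=a+s$ with $a\in A$ and $s\in A'$, then $[u-s,u+s]$ contains $a$ and lies in $[a,a+\theta/2]$. So (5.1) holds.

Conversely, let $u,s$ satisfy (5.1) for $X^\gamma$. The first condition puts $s$ within $\gamma$ of $A'$. The intervals $[a-\gamma,a+\theta/2+\gamma]$, for $a\in A$, are pairwise disjoint. By the third condition one of them contains $[u-s,u+s]$, so $u-s\ge a-\gamma$. No other point of $A$ is within $\gamma$ of this interval. The second condition therefore gives $u-s\le a+\gamma$. ∎

### 5.2. Word circuits

Fix an alphabet $\mathcal A=\{1,\dots,d\}$ and a power of two $\beta\ge4d+1$. Encode a word by $\operatorname{val}(w):=\sum_iw_i\beta^{-i}$. A nonempty word has its value in $[1/\beta,1/4]$. Distinct words of length $\ell$ have distinct values in $\beta^{-\ell}\mathbb Z$, and
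$$\operatorname{val}(ww')=\operatorname{val}(w)+\beta^{-|w|}\operatorname{val}(w').$$

A *word circuit* is a sequence of gates defining languages $A_1,\dots,A_n$. Each gate is a single letter, the union of two earlier languages with the same word length, or the concatenation of two earlier languages. All words of $A_g$ have one length $\ell_g\le2^n$.

We say that $X\subseteq T$ *approximates $S$ within $\gamma$* if $S\subseteq X\subseteq S^\gamma$.

**Theorem 5.4** (Simulation of word circuits). *Let a word circuit with $n$ gates be given, and let $\delta$ satisfy*
$$\gamma_*:=(10n)^{3n}\delta\le\tfrac1{16}\beta^{-2^n}.$$
*Then a short formula approximates $\operatorname{val}(A_n)$ within $\gamma_*$. The condition is met by some $\delta=2^{-h}$ for which $h$ has a number of bits linear in $n$.*

*Proof.* The last assertion is immediate. We store all gates in one set. Let $\rho$ be the least power of two with $\rho\ge n$, and put
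$$\iota_g(t):=-6+\frac{g-1+t}{\rho},\qquad I_g:=\iota_g([0,\tfrac12]),\qquad S_g:=\bigcup_{i\le g}\iota_i(\operatorname{val}A_i).$$
The intervals $I_g\subseteq[-6,-5]$ are at least $1/(2\rho)$ apart. Starting from the empty set, we pass from an approximation of $S_{g-1}$ to one of $S_g$. The error $\gamma$ will always lie between $\delta$ and $\gamma_*$.

Every transfer below uses a union of polygons
$$\{(u,u')\mid u'\in I,\ u\in f(u')+[0,b]\},$$
where $f$ is affine with slope in $(0,\rho]$, and $I$ is some $I_i$, or $[-6,-5]$, or $[0,\frac12]$. Each point of the set being approximated lies in $I$ or at distance at least $1/(2\rho)>2\gamma$ from it. By Lemma 5.1, the transfer changes the error from $\gamma$ to at most $2\rho\gamma+\delta\le3\rho\gamma$. In the gate steps, we include the identity on $[-6,-5]$ to retain the earlier gates.

*A letter $a$.* Take the union with $T\cap F^{(2)}$, where $F$ is the single point $(\iota_g(a/\beta),0)$.

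*A union.* One transfer copies the two argument intervals onto $I_g$.

*A concatenation $A_g=A_iA_j$.* Put
$$\theta:=\beta^{-\ell_i},\qquad \sigma:=\theta/\beta,\qquad A:=\operatorname{val}A_i,\qquad A':=\theta\operatorname{val}A_j.$$
Then $\delta\le\sigma$ and $A+A'=\operatorname{val}A_g$. A first transfer approximates the set $X$ of Lemma 5.3, with $S=S_{g-1}$. Next apply the context for $\Gamma_\sigma$. Since $2\gamma<\theta/4$, the result approximates $S_{g-1}\cup\operatorname{val}A_g$ within $4\gamma+\delta\le5\gamma$. A second transfer moves $[0,\frac12]$ to $I_g$.

A final transfer extracts $I_n$. The first gate is a letter, so we have used at most $3n$ transfers and interval tests. Each multiplies the error by at most $5\rho\le10n$, which proves the bound $\gamma_*$. Every step contains the preceding formula once and adds a short formula to it. ∎

## 6. Lower Bounds in Dimension Three

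Both lower bounds follow from Theorem 5.4. The first needs only repeated concatenation. The second adds complements and projections.

### 6.1. The number of components

**Theorem 6.1** (Doubly exponential supports). *One can compute, in time polynomial in $n$, a unit formula whose support over the one-point record of $\mathbb R^3$ has at least $2^{2^n}$ connected components.*

*Proof.* Take $d=2$. A circuit with $n+3$ gates defines $\mathcal A^{2^n}$. Its $2^{2^n}$ values are at least $\beta^{-2^n}$ apart, which exceeds twice the error in Theorem 5.4. The coordinate $u$ is continuous on the tape, so distinct values lie in distinct components of the approximation. Apply Lemma 2.2. ∎

### 6.2. Model checking

The class $\mathrm{AEXP}(\mathrm{poly})$ consists of the languages accepted by alternating Turing machines [4] in time $2^{n^{O(1)}}$ with $n^{O(1)}$ alternations. It contains NEXPTIME and coNEXPTIME and is contained in EXPSPACE.

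An instance of the *prefix problem* consists of binary numbers $0=\ell_0\le\dots\le\ell_m$ and a word circuit for a language $R_m\subseteq\mathcal A^{\ell_m}$. Define
$$R_{i-1}:=\{w\in\mathcal A^{\ell_{i-1}}\mid w\text{ is a prefix of no word of }R_i\}.$$
The question is whether $R_0$ contains the empty word.

**Lemma 6.2** (The prefix problem; cf. [12]). *Every language in $\mathrm{AEXP}(\mathrm{poly})$ reduces in polynomial time to the prefix problem over some fixed alphabet.*

*Proof.* List the choices made in each phase of the alternating computation. Membership of an input $x$ then takes the form
$$\exists y_1\forall y_2\cdots\mathsf Qy_r:\quad \mathcal M\text{ accepts }(x,y_1\cdots y_r).$$
Here $r$ is polynomial, the $y_i$ are bit strings of one exponential length, and $\mathcal M$ is a deterministic one-tape machine that runs in time exponential in a polynomial of $|x|$. We may assume that after accepting it remains on its first cell.

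Write its computation as a word $z$ of exponentially many rows of a common exponential width $\omega$, each bordered by markers. There is a fixed function $f$ with
$$z_{p+\omega}=f(z_{p-1},z_p,z_{p+1})\qquad(2\le p\le|z|-\omega).$$
Let $\mathcal A$ be the alphabet of $z$. Let $y=y_1\cdots y_r$ range over words over $\mathcal A$ as well, with a letter read as a bit by its parity.

Call a word $yz$ of the prescribed length *defective* if one of the following holds:

- a letter among the first $\omega+1$ of $z$, outside the copy of $y$, is wrong;
- a bit of $y$ disagrees with its copy in the first row;
- an equation for $f$ fails;
- the accepting state is missing from its place in the last row.

Then $\mathcal M$ accepts exactly if some $z$ makes $yz$ nondefective.

The defective words form a union of polynomially many languages. Each asks for a pattern of at most four letters, at prescribed relative positions, to begin somewhere in a prescribed interval. Such a language has the form $\mathcal A^aU_q\mathcal A^b$, where $U_1$ is a concatenation of letters and powers of $\mathcal A$, and
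$$U_q:=\bigcup_{0\le p<q}\mathcal A^pU_1\mathcal A^{q-1-p}.$$
Empty factors are omitted. Powers of $\mathcal A$ have circuits of logarithmic size. The identity
$$U_{q+q'}=U_q\mathcal A^{q'}\cup\mathcal A^{q'}U_q\qquad(1\le q'\le q)$$
reaches $U_q$ in $O(\log q)$ steps. So the defective words have a circuit of polynomial size; let them be $R_m$.

In the prefix problem, a repeated length expresses negation, and a decrease in length expresses $\neg\exists$ over one block. These two operations express the condition that $\exists y_1\forall y_2\cdots\mathsf Qy_r\exists z$, the word $yz$ is not defective. ∎

**Theorem 6.3** (Hardness over one point). *Deciding whether a unit formula holds at the origin of the one-point record of $\mathbb R^3$ is $\mathrm{AEXP}(\mathrm{poly})$-hard under polynomial-time many-one reductions.*

*Proof.* Take an instance of the prefix problem. Apply Theorem 5.4 with a common $\delta$ to obtain $X_m$ approximating $\operatorname{val}R_m$, and sets $G_i$ approximating $\operatorname{val}\mathcal A^{\ell_i}$. We may arrange a common error $\gamma$ with $\delta\le\gamma\le\beta^{-\ell_m}/16$. When $\ell_i=0$, use $G_i:=T\cap\{(0,0)\}^{(2)}$.

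Suppose that $X_i$ approximates $\operatorname{val}R_i$ within $\gamma$. Put $\theta:=\beta^{-\ell_{i-1}}$, let $K_i$ realize the transfer for
$$P:=\{(u,u')\in Q\mid-\theta/4\le u'-u\le\theta/2\},$$
and define $X_{i-1}:=G_{i-1}\setminus K_i(X_i)$.

If $w\in\mathcal A^{\ell_{i-1}}$ is a prefix of $w'\in R_i$, then $0\le\operatorname{val}w'-\operatorname{val}w\le\theta/4$. Hence $K_i(X_i)$ contains every point within $\theta/4$ of $\operatorname{val}w$.

Conversely, every point of $K_i(X_i)$ is within $\theta/2+\gamma+2\delta<\theta$ of the value of such a prefix. It therefore does not belong to $\operatorname{val}R_{i-1}$. It follows that $X_{i-1}$ approximates $\operatorname{val}R_{i-1}$ within $\gamma$.

The formula for $X_0$ is short. It holds at $2e_3$ exactly if $R_0$ contains the empty word. Displace it by $2e_3$ and apply Lemma 2.2. ∎

**Corollary 6.4** (Time bounds and higher dimensions).

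1. *There is $c>0$ such that the problem of Theorem 6.3, on formulas of size $s$, is not in nondeterministic time $2^{s^c}$.*
2. *For $k>3$, Theorems 6.1 and 6.3 hold over the fixed record whose only element is the flat $\{(0,0,0)\}\times\mathbb R^{k-3}$.*

*Proof.* (1) By the nondeterministic time hierarchy theorem [14], some language in NEXPTIME is not in $\mathrm{NTIME}(2^n)$. Its reduction produces formulas of size $O(n^a)$ for some $a$. Take $c<1/a$.

(2) By induction on the formula, each support is the product of its support in $\mathbb R^3$ with $\mathbb R^{k-3}$. This is the cylindrical transfer of [16, Section 4.7]. ∎

## 7. The Plane

In the plane, a dilation increases the complexity of a region by at most a constant factor. Consequently the construction above has no planar counterpart.

A *diagram* of size $m$ consists of $m$ pairwise disjoint *sites*. Each is a point, called a vertex, or an open circular arc, called an edge, whose endpoints are vertices and may coincide. The *cells* are the sites and the components of the rest of the plane. By Euler's formula there are at most $2m+1$ cells. A diagram *carries* every union of its cells.

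**Lemma 7.1** (Planar dilation; cf. [15]). *If $S\subseteq\mathbb R^2$ is carried by a diagram of size $m\ge1$, then $\Diamond_rS$ is carried by a diagram of size $O(m)$.*

*Proof.* The boundary $\partial S$ is a union of sites, and we consider only these. We may assume it is nonempty. Put
$$\Lambda:=\{a\mid\operatorname{dist}(a,\partial S)=r\}.$$
A *foot* of $a\in\Lambda$ is a nearest point of $\partial S$, and $a$ is *incident* with the sites that contain its feet.

The *offset* of a vertex is the circle of radius $r$ about it. An edge $e$ has at most two offsets. They are the concentric open arcs formed by the points, other than the centre, whose nearest point on the circle of $e$ lies in $e$ and has distance $r$.

Call $a\in\Lambda$ *exceptional* if it is the centre of an edge, or lies at distance $r$ from an endpoint of an edge along the normal there. There are at most $5m$ exceptional points.

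Let $a$ be nonexceptional. It has one foot on each incident site. If a foot is a vertex, every edge leaves it at a strictly obtuse angle to the direction of $a$. Hence, near $a$, the distance from $\partial S$ is the minimum of the distances from the incident vertices and the circles of the incident edges. If the offsets through $a$ of all incident sites lie on one circle, then $\Lambda$ agrees with that circle near $a$, and the set of incident sites is locally constant. In this case call $a$ *regular*. All other points of $\Lambda$ are *singular*.

The segments from points of $\Lambda$ to their feet meet only at endpoints, since an interior point of such a segment has a unique nearest point in $\partial S$.

For each nonexceptional singular point, choose two incident sites whose offsets through it lie on different circles. A pair of sites is chosen at most eight times. Join each chosen pair through one of its singular points. This gives a simple planar graph on the sites: shorten every edge to a compact subarc containing the feet used, and contract it. There are therefore at most $3m$ chosen pairs and at most $29m$ singular points. By the same contraction, the incidence graph between singular points and sites is planar, so there are $O(m)$ such incidences.

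A component of the regular set lies in a single offset of any of its incident sites. It is a component of that offset with the singular points removed. An offset containing $l$ singular points has at most $l+1$ such components, and these $l$ points are incident with its site. The regular set thus consists of $O(m)$ circles and arcs with singular endpoints. After a vertex is placed on each full circle, $\Lambda$ forms a diagram of size $O(m)$.

The boundary of $\Diamond_rS$ lies in $\Lambda$, so each face is inside or outside $\Diamond_rS$. An edge of $\Lambda$ avoids $\partial S$. It either lies in $S$, and hence in $\Diamond_rS$, or has distance exactly $r$ from $S$ throughout. Thus the diagram carries $\Diamond_rS$. ∎

**Theorem 7.2** (Singly exponential supports). *There is an absolute constant $C$ such that, over a planar ball-GEL with $N\ge1$ balls, the support of a constant formula of size $n$ has at most $(CN)^{2n}$ connected components.*

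*Proof.* An atomic support is carried by a diagram of size $O(N^2)$. Negation and displacement preserve the size. Overlaying diagrams of sizes $m,m'\ge1$ gives size $O(mm')$, because distinct circles meet at most twice. The bounded modalities multiply the size by a constant, by Lemma 7.1 and duality. By induction, the support is carried by a diagram of size at most $(C_0N^2)^n$ for an absolute constant $C_0$. Its cells are connected, which gives the bound. ∎

On the line, a bounded modality at most doubles the number of boundary points. Hence three is the least dimension in which the conclusion of Theorem 6.1 holds.

## 8. Discussion: Limits of Evaluation on the Elements

### 8.1. Deferring the support

Zhang distinguishes constructing a support from deciding a single verdict, and proposes to keep the latter on the elements of the record where possible [16, Section 9.2]. Our two lower bounds address the two tasks separately.

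By Theorem 6.1, any procedure that lists connected cells of the support needs $2^{2^{s^c}}$ cells on some unit formulas of arbitrarily large size $s$, for a constant $c>0$. By Theorem 6.3, deferring the support cannot give a polynomial-space evaluator unless $\mathrm{PSPACE}=\mathrm{AEXP}(\mathrm{poly})$. Neither obstruction is removed by bounding the number of balls or the bit length of the constants, or by excluding quantifiers.

These are statements about exact evaluation. The hard instances have doubly exponentially small features, so they say nothing about evaluation at a fixed image resolution. They are also consistent with the polynomial data complexity proved in [16], since the formula varies.

### 8.2. Open problems

1. *Completeness in space.* Is model checking of unit formulas over one point of $\mathbb R^3$ in $\mathrm{AEXP}(\mathrm{poly})$? We have not improved the EXPSPACE upper bound of [16].
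2. *Bit complexity in the plane.* The vertices of a planar diagram involve nested square roots. Is model checking of rational constant formulas over rational balls in PSPACE?
3. *The rate of growth.* Can the formulas of Theorem 6.1 have size linear in $n$?

## 9. Conclusion

In three-dimensional space, one point, unit translations, unit dilation and Boolean operations suffice to define doubly exponentially many components with a formula of polynomial size. They also make the verdict at a single point hard for alternating exponential time with polynomially many alternations. Over balls in the plane, supports of constant formulas remain singly exponential. Finite unions of balls lose their closure properties in dimension two, and doubly exponential growth begins in dimension three.
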